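# The Optimal Dynamic Regret of On-Policy Imitation Learning on Gaussian Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy imitation learning converges when the data depend weakly on the deployed policy. When they depend on it strongly, the usual remedy is more regularization. We ask how much dynamic regret is then unavoidable, and whether regularization achieves that amount. We answer both questions for *Gaussian systems*, in which a rollout reveals $M$ independent Gaussian processes with a known common kernel, evaluated at the policy. The learner has $N=o(M)$ rollouts.

For any policy class, any kernel, and any bounded loss that is Lipschitz in the data, the optimal average dynamic regret equals the value of a game against Brownian motion, up to an explicit error that vanishes as $N\to\infty$ and $N/M\to0$. Consequently, with unlimited computation, $O(\varepsilon^{-8})$ rollouts come within $\varepsilon$ of the best expected final cost obtainable from $o(M)$ rollouts. For isotropic kernels and quadratic losses with a fixed Hessian, we compute the optimal regret in closed form and give an efficient algorithm that attains it to any accuracy. In that setting, whenever the optimal regret is positive, converging to a stationary point of a ridge-regularized loss is strictly worse.

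## 1 Introduction

A robot that learns by imitation changes its own training data. Each new policy visits new states, and the supervisor's corrections on those states define a new loss. Algorithms such as DAgger [1] therefore alternate between deploying a policy and fitting the resulting labels.

Lee, Laskey, Tanwani, Aswani and Goldberg [2] proposed to judge this process by its dynamic regret. If $f_{\theta'}(\theta)$ is the loss of $\theta$ on the data generated by $\theta'$, then

$$R_D=\sum_{n=1}^N\Big(f_{\theta_n}(\theta_n)-\inf_\theta f_{\theta_n}(\theta)\Big).$$

Building on Cheng and Boots [3], they showed that DAgger has sublinear dynamic regret when the sensitivity $\beta$ of the data is smaller than the curvature $\alpha$ of the loss. For other systems they proposed Adaptive On-Policy Regularization (AOR), which raises a ridge penalty until learning stabilizes. They also observed that this can damage the learned policy.

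Their analysis leaves open whether the damage is necessary. To decide this, one needs the best regret of all learners, precisely enough to compare algorithms against it. One would also like to cover non-convex losses and discontinuous systems, which lie outside their theory.

We obtain such results by drawing the system from a Gaussian prior. The main idea is that learning about a policy's data requires partly committing to that policy. To know a fraction $s$ of the variance of the data that its final policy will generate, the learner must already have confined that policy to a region whose size shrinks with $s$. This turns out to be the only obstruction. It gives an exact form to the analogy with pursuit games suggested in [2].

This paper makes four contributions, all for Gaussian systems with $N=o(M)$:

1. It characterizes the optimal dynamic regret for arbitrary policy classes, arbitrary kernels, and bounded losses that are Lipschitz in the data (Theorem 1). No convexity or continuity in the policy is needed.
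2. It reduces the answer to a one-dimensional control problem for isotropic kernels and coordinate-separable losses (Theorem 2).
3. It gives a closed form for isotropic kernels and quadratic losses with a fixed, well-conditioned Hessian (Theorem 3).
4. It introduces Annealed Incremental Regularization (AIR), which attains this closed form whenever it is positive. In the basic example with stability ratio $\lambda$ slightly above one, the optimal regret per round is of order $(\lambda-1)^3$, whereas stabilizing by a ridge penalty costs order $(\lambda-1)^2$.

## 2 Related Work

The convergence theory of [2, 3] was extended to continuous online learning in [4], and a parallel theory exists for performative prediction [5]. Beyond the contractive regime, Li and Zhang [6] give a PPAD-hardness result for dynamic regret in imitation learning. Anagnostides et al. [7] prove PPAD-hardness and exponential query lower bounds for $\varepsilon$-stable points at stability ratio $1+O(\varepsilon)$. These results concern worst-case instances. Farina and Perdomo [8] avoid the hardness by evaluating a mixture of models on its pooled data. Here, as in [2], each policy is evaluated on its own data.

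Equilibria of Gaussian vector fields were counted by Fyodorov and Khoruzhenko [9] and, for heterogeneous curvature, by Lacroix-A-Chez-Toine and Fyodorov [10]. Our closed form becomes positive at the transition that they identify. Our concern is the value of the regret past this transition and how to attain it.

The closest ideas come from optimization of spin glasses. Building a solution from orthogonal increments is due to Subag [11] and Montanari [12]. Its description by stochastic control is due to El Alaoui, Montanari and Sellke [13], and a preliminary fixed-point phase appears in [14]. AIR has this two-phase design. Huang and Sellke [15] proved matching lower bounds for Lipschitz algorithms. Montanari and Subag [16] developed the corresponding theory for random equations, using algorithms with access to derivatives. Our learner sees only values. Our lower bounds cover every learner within the rollout budget, and Theorem 1 assumes no symmetry of the kernel or the loss.

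The observation model is that of Bayesian optimization of composite functions [17]. Our proofs use Talagrand's transport inequality [18] in a causal form related to [19], together with a sampling argument in the style of Maurey. Noise injection has been used in imitation learning for a different purpose, namely to broaden the supervisor's demonstrations [20].

## 3 Preliminaries

### 3.1 Mathematical Background

Write $\gamma_M=\mathcal N(0,I_M/M)$. The letter $C$ denotes absolute constants. We use three standard facts.

**Transport** [18]. Every law $P$ on $\mathbb R^M$ satisfies $W_2^2(P,\gamma_M)\le (2/M)\,\mathrm{KL}(P\|\gamma_M)$.

**Gaussian matrices** [21]. The operator norm of a $p\times q$ standard Gaussian matrix has mean at most $\sqrt p+\sqrt q$. It exceeds this bound by $u$ with probability at most $e^{-u^2/2}$.

**Rounding.** Let $c\in\mathbb R^N$, $\|c\|\le1$ and $\epsilon\in(0,1]$. Form $\hat c$ by rounding each coordinate toward zero to a multiple of $\epsilon/\sqrt N$. Then

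$$\|c-\hat c\|\le\epsilon,\qquad \hat c_i^2\le \hat c_ic_i\le c_i^2,\qquad \sum_i(c_i^2-\hat c_i^2)\le2\epsilon. \tag{1}$$

By a volume comparison, $\hat c$ takes at most $(7/\epsilon)^N$ values.

### 3.2 Imitation Learning

**Setup.** Policies are indexed by a standard Borel space $\Theta$. Rolling out $\theta$ reveals, without noise, a data vector $z(\theta)\in\mathbb R^M$ that records states and supervisor labels. The loss is

$$f_{\theta'}(\theta)=J(\theta,z(\theta')),$$

where $J$ is known and the map $z$ is not. A *learner* chooses each $\theta_n$ from its earlier observations and a private random seed. Its computation is unrestricted.

**Objective.** We consider a general measurable cost $V(\theta,z)$ and define

$$\mathrm{OPT}_N=\inf\ \mathbb E\,V(\theta_N,z(\theta_N)),\qquad \mathrm{AVG}_N=\inf\ \mathbb E\,\frac1N\sum_{n=1}^NV(\theta_n,z(\theta_n)),$$

with infima over learners. For $V(\theta,z)=J(\theta,z)-\inf_{\theta''}J(\theta'',z)$, the quantity $\mathrm{AVG}_N$ is the optimal expected value of $R_D/N$. The choice $V=J$ gives the true imitation objective $f_\theta(\theta)$.

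### 3.3 Assumptions

**Assumption 1 (Gaussian System).** The coordinates of $z$ are independent centered Gaussian processes with covariance $k(\theta,\theta')/M$. The kernel is known and equals $\langle\Phi(\theta),\Phi(\theta')\rangle$ for a measurable map $\Phi$ from $\Theta$ to the unit sphere of $\ell^2$.

This assumption holds throughout. A known mean and a known policy-dependent scale can be absorbed into $V$. The explicit formulas also need the following.

**Assumption 2 (Isotropy).** We have $\Theta\subseteq\mathbb R^d$, $M=d$, and

$$k(\theta,\theta')=\int e^{-\eta\|\theta-\theta'\|^2/2}\,\nu(d\eta)$$

for a fixed probability measure $\nu\ne\delta_0$ on $[0,\infty)$.

By Schoenberg's theorem, these are all the nonconstant continuous correlation kernels that depend only on distance and are valid in every dimension. Define

$$h(t)=\int(1-e^{-\eta t})\,\nu(d\eta),\qquad \beta^2=h'(0)\in(0,\infty].$$

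The function $h$ is continuous, increasing and strictly concave, and $k(\theta,\theta')=1-h(\|\theta-\theta'\|^2/2)$. Hence

$$\mathbb E\|z(\theta)-z(\theta')\|^2=\|\Phi(\theta)-\Phi(\theta')\|^2\le\beta^2\|\theta-\theta'\|^2 .$$

Thus $\beta$ is a mean-square version of the sensitivity constant in [2].

## 4 On-Policy Learning as a Commitment Game

In the following game there is no unknown system. The data of the final policy are revealed gradually, and the player must narrow its choice as they arrive.

**Definition 1 (Commitment Game).** A *strategy* consists of:

- a filtration $(\mathcal F_s)_{s\in[0,1]}$ and an $(\mathcal F_s)$-Brownian motion $W$ in $\mathbb R^M$, scaled so that $W_1\sim\gamma_M$;
- an $\mathcal F_1$-measurable policy $X\in\Theta$;
- $\mathcal F_s$-measurable vectors $u_s\in\ell^2$ with $\|u_s\|\le1$, such that for each $s$,

$$\langle u_s,\Phi(X)\rangle\ge\sqrt s\quad\text{almost surely}. \tag{2}$$

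The *value* $\mathcal G(V)$ is the infimum of $\mathbb E\,V(X,W_1)$ over strategies.

At time $s$ the player names a spherical cap that must contain the features of its final policy. The cap shrinks to a point at $s=1$. Without (2), the player could wait for $W_1$, fit it, and incur no regret.

## 5 Main Results

### 5.1 General Losses

**Theorem 1.** *Suppose Assumption 1 holds, and $V$ takes values in $[0,1]$ and is $L$-Lipschitz in $z$. For $2\le N\le M$, set $\zeta=\sqrt{(N/M)\log(eM/N)}$. Then*

$$\mathcal G(V)-CL\zeta\ \le\ \mathrm{OPT}_N\ \le\ \mathcal G(V)+CL\,(N^{-1/8}+\zeta),$$

$$|\mathrm{AVG}_N-\mathcal G(V)|\le C(1+L)(N^{-1/9}+\zeta).$$

The constants do not depend on the policy class or the kernel. Since $\mathcal G(V)$ does not involve $N$, the optimal learning curve has a long plateau.

**Corollary 1.** *Under the same assumptions, for $2\le n\le N\le M$,*

$$\mathrm{OPT}_n\le\mathrm{OPT}_N+CL\,(n^{-1/8}+\zeta).$$

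Thus $O((L/\varepsilon)^8)$ rollouts come within $\varepsilon$ of what $o(M)$ rollouts can achieve. Section 7.4 shows that the restriction to $o(M)$ is necessary.

### 5.2 Separable Losses

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $\Theta=d^{-1/2}\mathcal X^d$, for a nonempty Borel set $\mathcal X\subseteq[-1,1]$. Let*

$$V(\theta,z)=\frac1d\sum_{i=1}^d v(\sqrt d\,\theta_i,\sqrt d\,z_i),$$

*where $v$ takes values in $[0,1]$ and is $L$-Lipschitz in its second argument. If $d\to\infty$, $N\to\infty$ and $N=o(d)$, then $\mathrm{OPT}_N$ and $\mathrm{AVG}_N$ both converge to*

$$\inf\Big\{\mathbb E\,v(X,W_1)\ :\ h\big(\mathbb E\operatorname{Var}(X\mid\mathcal F_s)\big)\le1-s\ \text{ for all } s\in[0,1]\Big\}. \tag{3}$$

*The infimum is over filtrations carrying a standard real Brownian motion $W$, and over $\mathcal F_1$-measurable $X\in\mathcal X$.*

This covers box constraints, quantized parameters, and losses whose curvature depends on the data.

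### 5.3 Quadratic Losses

Let $\Theta=\mathbb R^d$ and $f_{\theta'}(\theta)=\frac12\langle\theta,H\theta\rangle-\langle z(\theta'),\theta\rangle$, up to a term independent of $\theta$. The instantaneous regret is

$$V(\theta,z)=\tfrac12\|z-H\theta\|_{H^{-1}}^2,\qquad\text{where }\|y\|_B^2=\langle y,By\rangle. \tag{4}$$

**Assumption 3 (Curvature).** The symmetric matrices $H=H_d$ are deterministic. Their spectra lie in a fixed interval $[\alpha,\gamma]\subset(0,\infty)$, and their empirical spectral distributions converge as $d\to\infty$.

Define

$$m(\mu)=\lim_{d\to\infty}\tfrac1d\operatorname{tr}(H+\mu I)^{-2},\qquad \Lambda^2=\beta^2m(0).$$

Then $\Lambda\le\beta/\alpha$, with equality for $H=\alpha I$.

**Theorem 3.** *Suppose Assumptions 1–3 hold, $V$ is given by (4), $d\to\infty$, $N\to\infty$ and $N=o(d)$. Define*

$$\boxed{\ R^\star=\frac12\int_0^\infty\!\!\int_0^\infty\big(h'(t)\,m(\mu)-1\big)_+\,dt\,d\mu .\ }$$

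*For every $\varepsilon>0$:*

*(a) For any sequence of learners, with probability tending to one, every round has regret at least $R^\star-\varepsilon$.*

*(b) An explicit learner achieves $R_D/N\le R^\star+\varepsilon$ with probability tending to one. It is AIR (Section 8) if $\Lambda>1$, and DAgger with a small ridge penalty if $\Lambda\le1$.*

The value $R^\star$ is at most $1/(2\alpha)$, even when $\beta=\infty$. It is positive exactly when $\Lambda>1$.

### 5.4 The Cost of Ridge Regularization

Adding $\frac\mu2\|\theta\|^2$ to the loss makes the stationary policies the solutions of $\theta=(H+\mu I)^{-1}z(\theta)$. AOR seeks such a policy while adapting $\mu$. We measure its regret under the original loss. Set

$$\omega(\mu)=\int_0^\mu m(u)\,du,\qquad \rho(\mu)=\omega(\mu)-\mu m(\mu)=\lim_{d\to\infty}\tfrac1d\operatorname{tr}\big[\mu^2H^{-1}(H+\mu I)^{-2}\big].$$

The function $\rho$ is strictly increasing, with $\rho(0)=0$ and $\rho(\infty)\le1/\alpha$.

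**Proposition 1.** *In the setting of Theorem 3:*

*(a) If $\beta^2m(\mu)<1$, then DAgger with ridge weight $\mu$, started at $0$, has $R_D/N\to\rho(\mu)/2$ in probability.*

*(b) Suppose $\Lambda>1$. Let $\mu_c$ solve $\beta^2m(\mu_c)=1$, with $\mu_c=\infty$ if $\beta=\infty$. Suppose a learner selects a possibly data-dependent weight $\hat\mu\ge0$ such that $\theta_N-(H+\hat\mu I)^{-1}z(\theta_N)\to0$ in norm, in probability. Then the regret of $\theta_N$ is at least $R_{\rm reg}-o(1)$ in probability, where*

$$R_{\rm reg}=\rho(\mu_c)/2>R^\star .$$

## 6 Complete Proofs

We begin with four lemmas. Let $e_1,e_2,\dots$ be the Gram–Schmidt orthonormalization of $\Phi(\theta_1),\Phi(\theta_2),\dots$, with $e_j=0$ when the $j$th vector depends on the earlier ones.

**Lemma 1 (Innovations).** *For any learner there are independent $g_1,\dots,g_N\sim\gamma_M$, independent of its seed, such that*

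$$z(\theta_n)=\sum_{j\le n}\langle\Phi(\theta_n),e_j\rangle\,g_j .$$

*The policy $\theta_j$ is a function of the seed and $g_1,\dots,g_{j-1}$. If $e_j\neq0$, the learner can compute $g_j$ after round $j$.*

*Proof.* This is the usual conditioning of a Gaussian process. Write $z(\theta)=A\Phi(\theta)$, where the rows of $\sqrt M A$ are independent isonormal processes on $\ell^2$. Given the seed and the first $j-1$ observations, $e_j$ is determined. Moreover, $A$ retains its prior law on the orthogonal complement of $e_1,\dots,e_{j-1}$. Take $g_j=Ae_j$, or a fresh independent draw if $e_j=0$. ∎

The next lemma says that a small amount of information about the future can be fixed in advance at little cost.

**Lemma 2 (Causal Transport).** *Let $Y_0,G_1,Y_1,\dots,G_n,Y_n$ be random elements of standard Borel spaces, where each $G_j\sim\gamma_M$ is independent of its predecessors. Let $Z$ be jointly distributed with them and take at most $Q$ values.*

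*There is a randomized sampler that first outputs $(Z,Y_0)$ and then, for $j=1,\dots,n$, reads a fresh $\tilde G_j\sim\gamma_M$ and outputs $(G_j,Y_j)$. Its outputs have the original joint law, and*

$$\mathbb E\sum_j\|G_j-\tilde G_j\|^2\le\frac{2\log Q}{M}.$$

*Proof.* Draw each variable from its conditional law given $Z$ and its predecessors. For $G_j$, do so through a measurably chosen optimal coupling with $\tilde G_j$. By the transport inequality, the expected cost of step $j$ is at most $2/M$ times the conditional mutual information $I(G_j;Z\mid Y_0,G_1,\dots,Y_{j-1})$. By the chain rule, these terms sum to at most the entropy of $Z$. ∎

**Lemma 3 (Unexplored Directions).** *Under Assumption 2, for every subspace $E\subseteq\mathbb R^d$ and every $\theta$,*

$$\operatorname{dist}\big(\Phi(\theta),\operatorname{span}\Phi(E)\big)^2\ge h\big(\operatorname{dist}(\theta,E)^2\big).$$

*Proof.* Let $x$ be the projection of $\theta$ onto $E$ and $t=\|\theta-x\|^2$. Let $\Phi_\eta$ be a feature map of the kernel $e^{-\eta\|\theta-\theta'\|^2/2}$. For $x_i\in E$ and real weights $w_i$, Pythagoras and Cauchy–Schwarz give

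$$\Big\langle\Phi(\theta),\sum_i w_i\Phi(x_i)\Big\rangle=\int e^{-\eta t/2}\Big\langle\Phi_\eta(x),\sum_i w_i\Phi_\eta(x_i)\Big\rangle\nu(d\eta)\le\sqrt{1-h(t)}\ \Big\|\sum_i w_i\Phi(x_i)\Big\|.$$

So the projection of the unit vector $\Phi(\theta)$ onto the span has squared norm at most $1-h(t)$. ∎

Under Assumption 2, write $E_j=\operatorname{span}(\theta_1,\dots,\theta_j)$, and let $P_j$ be the orthogonal projection onto $E_j$.

**Lemma 4 (Concentration).** *Let $M=d$, $N=o(d)$ and $G=[g_1,\dots,g_N]$. For deterministic symmetric matrices $B$ of bounded operator norm, in probability,*

$$\big\|G^\top BG-\tfrac1d\operatorname{tr}(B)\,I\big\|\to0,\qquad \max_{j\le N}\big\|P_jB\,[g_j,\dots,g_N]\big\|\to0 .$$

*The first claim holds for any matrix of $o(d)$ independent $\gamma_d$ columns.*

*Proof.* For a fixed unit vector $c$, we have $Gc\sim\gamma_d$. By Bernstein's inequality, $\langle Gc,BGc\rangle$ deviates from its mean by a fixed amount with probability $e^{-\Omega(d)}$. A union bound over a $1/4$-net of size $9^N$ proves the first claim.

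For the second, $E_j$ is independent of $g_j,\dots,g_N$ and has dimension at most $N$. The norm therefore exceeds $\|B\|(2\sqrt{N/d}+u)$ with probability at most $e^{-du^2/2}$. Take a union bound over $j$. ∎

### 6.1 Proof of Theorem 1

Round with $\epsilon=N/M$. Note that $\mathbb E\|[g_1,\dots,g_N]\|\le2$.

**From a learner to a strategy.** Let $X=\theta_N$ and $c_j=\langle\Phi(X),e_j\rangle$, so that $\|c\|=1$. Apply Lemma 2 with $Y_0$ the seed, $G_j=g_j$, the other $Y_j$ trivial, and $Z=\hat c$. This reproduces the law of the learner's run, with $\hat c$ known from the start.

Put $\sigma_j=\sum_{i\le j}\hat c_i^2$ and

$$W_{\sigma_j}=\sum_{i\le j}\hat c_i\tilde G_i .$$

Interpolate by independent Brownian bridges, and continue independently on $[\sigma_N,1]$. Let $\mathcal F_s$ be generated by $\hat c$, the seed, the path of $W$ up to time $s$, and the pairs $(\tilde G_i,G_i)$ with $\sigma_i\le s$. Each $\tilde G_j$ is independent of everything generated before it, so $W$ is an $(\mathcal F_s)$-Brownian motion.

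For $s\in[\sigma_{j-1},\sigma_j)$, the vectors $e_1,\dots,e_j$ are known at time $s$. Take $u_s=\sigma_j^{-1/2}\sum_{i\le j}\hat c_ie_i$. By (1),

$$\langle u_s,\Phi(X)\rangle=\sigma_j^{-1/2}\sum_{i\le j}\hat c_ic_i\ge\sqrt{\sigma_j}\ge\sqrt s .$$

For $s\ge\sigma_N$, the policy $X$ is known, and we take $u_s=\Phi(X)$. This defines a strategy.

The final data in the reproduced run are $z(X)=\sum_jc_jG_j$, and

$$z(X)-W_1=\sum_j(c_j-\hat c_j)G_j+\sum_j\hat c_j(G_j-\tilde G_j)-(W_1-W_{\sigma_N}).$$

The three terms have expected norms at most $2\epsilon$, $\sqrt{2\epsilon\log(7/\epsilon)}$ and $\sqrt{2\epsilon}$. Since $V$ is $L$-Lipschitz in $z$, we get $\mathcal G(V)\le\mathrm{OPT}_N+CL\zeta$.

**From a strategy to a learner.** Choose an integer $S\ge1$ with $S^4+1\le N$. Put $n=S^3$ and $s_l=l/S$. For later use, we allow (2) to fail slightly, and set

$$\kappa^2=\max_{l<S}\ \mathbb E\big(\sqrt{s_l}-\langle u_{s_l},\Phi(X)\rangle\big)_+^2 .$$

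A strategy has $\kappa=0$. The proof has three steps.

*Step 1: sampling possible final policies.* Let $G_l=\sqrt S\,(W_{s_l}-W_{s_{l-1}})$. For each $l=0,\dots,S-1$, use fresh randomness to draw $X_{l,1},\dots,X_{l,n}$ independently from the conditional law of $X$ given $(u_{s_0},G_1,\dots,G_l,u_{s_l})$.

Fix $l$. Let $\Pi_i$ project onto the span of the features of the first $i$ samples in this batch, and let $r_i=(I-\Pi_i)u_{s_l}$. Adding a sample reduces the residual:

$$\|r_i\|^2-\|r_{i+1}\|^2\ge\langle r_i,\Phi(X_{l,i+1})\rangle^2 .$$

The pairs $(r_i,X_{l,i+1})$ and $(r_i,X)$ have the same law. Summing over $i$ therefore shows that $\mathbb E\langle r_i,\Phi(X)\rangle^2\le1/n$ for some $i<n$. Also,

$$\langle u_{s_l},\Phi(X)\rangle\le\|\Pi_n\Phi(X)\|+|\langle r_i,\Phi(X)\rangle| .$$

Hence $\Delta_l=(\sqrt{s_l}-\|\Pi_n\Phi(X)\|)_+$ satisfies $(\mathbb E\Delta_l^2)^{1/2}\le n^{-1/2}+\kappa$.

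*Step 2: bounding the delay.* List the $nS$ samples in order, followed by $X$. Let $c$ be the coordinates of $\Phi(X)$ in the Gram–Schmidt basis of the features of this list. Define

$$\sigma_j=\sum_{i\le j}\hat c_i^2,\qquad \delta=\max_{l<S}\big(s_{l+1}-\sigma_{n(l+1)}\big)_+\le1 .$$

Both are functions of $\hat c$. By (1), $\sigma_{n(l+1)}\ge s_l-2\Delta_l-2\epsilon$. Bounding the maximum of the $\Delta_l$ by their Euclidean norm gives

$$\mathbb E\,\delta\le\frac3S+2\epsilon+2\sqrt S\,\kappa. \tag{5}$$

*Step 3: running the strategy on the real system.* Apply Lemma 2 with $Z=\hat c$, with $Y_l=(u_{s_l},X_{l,1},\dots,X_{l,n})$ for $l<S$, and with $Y_S=X$. The learner runs this sampler and rolls out each policy that it outputs.

It remains to supply the inputs $\tilde G_l$. The learner draws a private Brownian path $B$ on $[0,\delta]$. It extends this path using its real innovations from Lemma 1, drawing $g_j$ itself when $e_j=0$:

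$$B_{\delta+\sigma_j}=B_\delta+\sum_{i\le j}\hat c_ig_i .$$

It interpolates by private Brownian bridges. After rolling out batch $l$, it knows $B$ up to time $\delta+\sigma_{n(l+1)}\ge s_{l+1}$. It can therefore supply $\tilde G_{l+1}=\sqrt S\,(B_{s_{l+1}}-B_{s_l})$.

By Lemma 1, $B$ on $[0,1]$ is a Brownian motion independent of the sampler's own randomness, including $\hat c$. So the sampler's outputs have their intended law. In particular, $(X,W_1)$ with $W_1=S^{-1/2}\sum_lG_l$ has the law that it has under the strategy. Also, $\hat c$ is almost surely the rounding of the actual coefficient vector $c$.

The real final data are $z(X)=\sum_jc_jg_j$. With $\sigma=\|\hat c\|^2$,

$$z(X)-W_1=\sum_j(c_j-\hat c_j)g_j+(B_{\delta+\sigma}-B_\delta-B_1)+S^{-1/2}\sum_l(\tilde G_l-G_l).$$

Since $1\le\delta+\sigma\le1+\delta$, the middle term has mean squared norm at most $2\,\mathbb E\delta$. The other two are bounded as before. By (5),

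$$\mathrm{OPT}_N\le\mathbb E\,V(X,W_1)+CL\big(S^{-1/2}+\zeta+S^{1/4}\sqrt\kappa\big). \tag{6}$$

Taking $\kappa=0$ and $S=\lfloor(N-1)^{1/4}\rfloor$ proves the upper bound.

**Average cost.** The lower bound applies to every round, since a learner may repeat any $\theta_n$ until round $N$. For the upper bound, run the learner above for $\lceil N^{8/9}\rceil$ rounds and then repeat its final policy. ∎

### 6.2 Proof of Theorem 2

**Lower bound.** Let $a$ be the coordinates of $\theta_N$ in the Gram–Schmidt basis $(o_i)$ of $\theta_1,\dots,\theta_N\in\mathbb R^d$. Then $\|a\|\le1$. Repeat the first construction of Section 6.1 with $Z=(\hat c,\hat a)$. This only doubles the bound on $\log Q$.

For $s\in[\sigma_{j-1},\sigma_j)$, Lemma 3 gives

$$h\big(\operatorname{dist}(\theta_N,E_j)^2\big)\le1-\sum_{i\le j}c_i^2\le1-s .$$

The vector $\sum_{i\le j}\hat a_io_i$ is known at time $s$, and its squared distance from $\theta_N$ is at most $\operatorname{dist}(\theta_N,E_j)^2+3\epsilon$. For $s\ge\sigma_N$, the policy itself is known. Since $h$ is increasing and subadditive,

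$$h\big(\mathbb E\|\theta_N-\mathbb E[\theta_N\mid\mathcal F_s]\|^2\big)\le1-s+\delta,\qquad \delta=h(3\epsilon)\to0 .$$

Select a uniformly random coordinate at time zero, and multiply that coordinate of $\theta_N$ and of $W$ by $\sqrt d$. The resulting scalar pair has the same expected cost, and it satisfies the constraint in (3) up to $\delta$.

To remove this error, extend $W$ past time one and replace $(\mathcal F_s,W_s)$ by $(\mathcal F_{s+\delta},W_{s+\delta}-W_\delta)$. The constraint now holds exactly, and the cost changes by at most $L\sqrt{2\delta}$.

**Upper bound.** Take $d$ independent copies of a feasible scalar pair, and divide by $\sqrt d$ to obtain vectors $X$ and $W$. Fix $s$, and let $X'$ be a conditionally independent copy of $X$ given $\mathcal F_s$. Let $t_s$ be the scalar expected conditional variance. By the law of large numbers, $\|X-X'\|^2\to2t_s$. Hence $k(X,X')\to1-h(t_s)$ in $L^2$, and this limit is positive and at least $s$.

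Let $\Phi_s=\mathbb E[\Phi(X)\mid\mathcal F_s]$. Both $\|\Phi_s\|^2$ and $\langle\Phi_s,\Phi(X)\rangle$ are conditional expectations of $k(X,X')$, so they have the same limit. Thus $u_s=\Phi_s/\|\Phi_s\|$ gives $\kappa\to0$ for each fixed $S$. Apply (6), let $d\to\infty$, and then let $S\to\infty$. The statement for $\mathrm{AVG}_N$ follows from Theorem 1. ∎

### 6.3 Proof of Theorem 3(a)

The quadratic cost is not Lipschitz, so we argue directly. Fix $0=\mu_0<\mu_1<\dots<\mu_S$, and let $t_l$ maximize $h(t)m(\mu_l)-t$ over $t\ge0$. Then $t_1\ge\dots\ge t_S$. All $o(1)$ terms below come from Lemma 4, applied to finitely many functions of $H$. They are therefore uniform over rounds.

Consider $\theta=\theta_n$, and write $z=z(\theta)=\sum_ic_ig_i$ as in Lemma 1. For $1\le l\le S$, let $j_l$ be the first index $j\ge1$ with $\operatorname{dist}(\theta,E_j)^2\le t_l$. Then $j_1\le\dots\le j_S\le n$, and

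$$T_l:=\sum_{i\ge j_l}c_i^2\ge h(t_l). \tag{7}$$

Indeed, $T_l=1$ if $j_l=1$. Otherwise, (7) follows from Lemma 3 applied to $E_{j_l-1}$.

Set $j_0=1$ and $j_{S+1}=n+1$. Split $z$ into blocks, and define

$$b_l=\sum_{j_l\le i<j_{l+1}}c_ig_i,\qquad q_l=\sum_{j_l\le i<j_{l+1}}c_i^2,\qquad D_l=(H+\mu_lI)^{-1},\qquad y=\sum_{l=0}^S(H^{-1}-D_l)b_l .$$

Completing the square gives

$$2V(\theta,z)\ge2\langle y,z\rangle-\langle y,Hy\rangle-2\langle Hy,\theta\rangle. \tag{8}$$

For the last term, summation by parts gives

$$Hy=\sum_l\mu_lD_lb_l=\sum_{l=1}^S(\mu_l-\mu_{l-1})w_l,\qquad w_l=\sum_{p\ge l}D_pb_p .$$

By Lemma 4, $\|P_{j_l}w_l\|=o(1)$ and $\|w_l\|^2=\sum_{p\ge l}q_pm(\mu_p)+o(1)$. Since $\|\theta-P_{j_l}\theta\|^2\le t_l$, we have $2\langle w_l,\theta\rangle\le\|w_l\|^2+t_l+o(1)\|\theta\|$. Therefore

$$2\langle Hy,\theta\rangle\le\sum_lq_l\mu_lm(\mu_l)+\sum_{l\ge1}(\mu_l-\mu_{l-1})t_l+o(1)(1+\|\theta\|).$$

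For the first two terms of (8), the matrix $U_l=H^{-1}-D_l$ satisfies $2U_l-U_lHU_l=U_l+\mu_lD_l^2$, and $\frac1d\operatorname{tr}U_l\to\omega(\mu_l)$. By Lemma 4,

$$2\langle y,z\rangle-\langle y,Hy\rangle=\sum_lq_l\big(\omega(\mu_l)+\mu_lm(\mu_l)\big)+o(1).$$

Substitute both estimates into (8). Up to an error $o(1)(1+\|\theta\|)$,

$$2V(\theta,z)\ge\sum_lq_l\omega(\mu_l)-\sum_{l\ge1}(\mu_l-\mu_{l-1})t_l=\sum_{l=1}^S\int_{\mu_{l-1}}^{\mu_l}\big(T_l\,m(\mu)-t_l\big)\,d\mu .$$

By (7) and the monotonicity of $m$, the right side is at least $\sum_l(\mu_l-\mu_{l-1})\psi(\mu_l)$, where

$$\psi(\mu)=\max_{t\ge0}\big(h(t)m(\mu)-t\big)=\int_0^\infty\big(h'(t)m(\mu)-1\big)_+dt .$$

The function $\psi$ is nonincreasing and has integral $2R^\star$. A suitable fixed grid therefore makes this sum exceed $2R^\star-\varepsilon$.

This proves the claim for rounds in which $\|\theta\|$ is below any fixed constant. Since $\|z\|=1+o(1)$, every round with $\|\theta\|$ above a sufficiently large constant has $V>R^\star$. ∎

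### 6.4 Proof of Proposition 1

**(a)** Let $F(\theta)=(H+\mu I)^{-1}z(\theta)$, and fix $\chi<1$ with $\chi^2>\beta^2m(\mu)$. By Lemmas 1 and 4, with probability tending to one, all $i,j\le N$ satisfy

$$\|F(\theta_i)-F(\theta_j)\|^2\le(m(\mu)+o(1))\|\Phi(\theta_i)-\Phi(\theta_j)\|^2\le\chi^2\|\theta_i-\theta_j\|^2 .$$

We now argue as in [3]. DAgger is the iteration $\theta_{n+1}=\theta_n+r_n/n$, where $r_n=F(\theta_n)-\theta_n$. Since

$$r_{n+1}=(1-1/n)r_n+F(\theta_{n+1})-F(\theta_n),$$

we get $\|r_n\|\le\|r_1\|\,n^{\chi-1}$. Finally,

$$z(\theta_n)-H\theta_n=\mu(H+\mu I)^{-1}z(\theta_n)+Hr_n .$$

By Lemma 4, round $n$ has regret $\rho(\mu)/2+O(n^{\chi-1})+o(1)$, uniformly in $n$.

If $\Lambda\le1$, every $\mu>0$ is admissible. This also proves Theorem 3(b) in that case.

**(b)** Fix $\mu'<\mu_c$. For $\mu\le\mu'$, the constant of Theorem 3 for the Hessian $H+\mu I$ is at least the constant for $H+\mu'I$, which is positive. So there is $c_0>0$ such that, for each fixed $\mu\le\mu'$, with probability tending to one,

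$$\|\theta_N-(H+\mu I)^{-1}z(\theta_N)\|\ge c_0 .$$

The left side is $(1+o(1))\alpha^{-2}$-Lipschitz in $\mu$. Applying the bound on a fine finite grid shows that $\hat\mu>\mu'$ with probability tending to one. Then

$$2V(\theta_N,z(\theta_N))=\|\hat\mu(H+\hat\mu I)^{-1}z(\theta_N)\|^2_{H^{-1}}+o(1)\ge\rho(\mu')-o(1),$$

by monotonicity in $\hat\mu$ and Lemma 4. Let $\mu'\uparrow\mu_c$.

For the strict inequality, let $\mu(t)$ solve $h'(t)m(\mu)=1$, with $\mu(t)=0$ if there is no solution. For $t>0$ we have $\mu(t)<\mu_c$. Integrating over $\mu$ first,

$$2R^\star=\int_0^\infty h'(t)\,\rho(\mu(t))\,dt<\rho(\mu_c)\int_0^\infty h'(t)\,dt\le\rho(\mu_c). \tag{9}$$

∎

## 7 Examples of Gaussian Systems

### 7.1 An Unknown Transition

From a fixed state $s_1$, the robot applies $u=\pi_\theta(s_1)$ and reaches $z=A\phi(u)$. Here $\phi$ is any unit-norm feature map, and $A$ has independent $\mathcal N(0,1/M)$ entries. Some coordinates of $z$ form the robot's next observation, and others determine the supervisor's label.

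Assumption 1 holds exactly, even if $\phi$ is discontinuous. Theorem 1 applies to any uniformly Lipschitz policy class, such as bounded-weight neural networks, with a bounded Lipschitz imitation loss.

If the policy is a constant control $\theta$, the label is $H^{-1}z$, and the loss is $\frac12\|\theta-H^{-1}z\|_H^2$, we obtain (4).

### 7.2 Smooth Systems

Take $H=I$. Integrating over $\mu$ gives

$$R^\star=\frac12\int_0^\infty\big(\sqrt{h'(t)}-1\big)_+^2\,dt .$$

For $k(\theta,\theta')=e^{-\lambda^2\|\theta-\theta'\|^2/2}$, we have $\Lambda=\lambda$. When $\lambda>1$,

$$R^\star=\frac12\Big(1-\frac4\lambda+\frac{3+2\log\lambda}{\lambda^2}\Big),\qquad R_{\rm reg}=\frac12\Big(1-\frac1\lambda\Big)^2 .$$

As $\lambda\downarrow1$, these behave like $(\lambda-1)^3/3$ and $(\lambda-1)^2/2$. The ratio $R_{\rm reg}/R^\star$ is about $2.6$ at $\lambda=2$ and about $16$ at $\lambda=1.1$.

### 7.3 Rough Systems

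Take $H=I$ and $k(\theta,\theta')=e^{-a\|\theta-\theta'\|}$ with $a>0$. Then $\beta=\infty$. By Theorem 3(a), no fixed ridge weight allows even the regularized regret to vanish within $o(d)$ rollouts. However, $h'(t)\le a/\sqrt{2t}$ gives $R^\star\le a^2/12$. Small regret is thus possible on systems that no fixed penalty stabilizes.

### 7.4 The Rollout Budget

Let $\Theta$ be the unit sphere of $\mathbb R^M$, let $\Phi(\theta)=\theta$, and let $V=\min\{1,(2-\|z\|)_+\}$. Since $\|W_1\|\to1$, the game has value $1-o(1)$. But $M$ rollouts reveal the matrix $A$, whose operator norm tends to $2$. So $\mathrm{OPT}_{M+1}\to0$, and the plateau cannot extend to all budgets of order $M$.

## 8 Annealed Incremental Regularization

Equation (9) shows where a single ridge penalty loses. It shrinks all of the data using the weight $\mu_c$, although information obtained early needs only the smaller weight $\mu(t)$.

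AIR separates the data into increments by rolling out randomly perturbed policies and gradually reducing the perturbation. It then regularizes each increment separately. Like AOR, it chooses the weight by comparing consecutive step lengths. It uses the smallest weight that keeps the step from growing or exceeding the remaining perturbation variance.

Assume $\Lambda>1$. Write $m_0=m(0)$, and let $t^\star>0$ solve $h'(t^\star)m_0=1$. For a small $\delta>0$, start from

$$t_0=t^\star+m_0(1-h(t^\star))-\delta,\qquad q_0=1-h(t_0),\qquad \delta_{-1}=\infty .$$

Compute the following schedule, stopping at the first $S$ with $t_S=0$:

$$\delta_l=\min\{\delta_{l-1},\ q_lm_0,\ t_l\},\qquad q_l\,m(\mu_l)=\delta_l,\qquad t_{l+1}=t_l-\delta_l,\qquad q_{l+1}=h(t_l)-h(t_{l+1}).$$

The second equation defines $\mu_l\ge0$. The schedule does not depend on $d$.

> **Algorithm 1: Annealed Incremental Regularization (AIR)**
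>
> **Input:** schedule $(t_l,\mu_l)_{l<S}$ and batch size $n$.
>
> Set $x_0=0$ and $\bar z_{-1}=0$.
>
> **For** $l=0,\dots,S-1$:
>
> 1. Roll out $x_l+\sqrt{t_l}\,\xi$ for $n$ independent draws $\xi\sim\gamma_d$.
> 2. Let $\bar z_l$ be the average of the observed data.
> 3. Set $x_{l+1}=x_l+(H+\mu_lI)^{-1}(\bar z_l-\bar z_{l-1})$.
>
> Deploy $x_S$ in all remaining rounds.

*Proof of Theorem 3(b) for $\Lambda>1$.* Fix a small $\delta$ and take $n=\lceil\sqrt N\rceil$.

**The schedule.** The function $\varphi(t)=t+m_0(1-h(t))$ is convex and minimized at $t^\star$. We have $t_0=\varphi(t^\star)-\delta>t^\star$. If $\mu_p=0$ for all $p<l$, telescoping gives

$$q_lm_0=\varphi(t_l)-t_0\ge\delta .$$

Suppose also that $t_l>t^\star$. Then $q_lm_0\le\delta_{l-1}$, because $\varphi$ increases on $[t^\star,\infty)$. Moreover,

$$t_l-q_lm_0=t_0-m_0(1-h(t_l))\ge t^\star-\delta>0 .$$

Hence $\mu_l=0$. It follows that finitely many unregularized steps lead to an index $l_0$ with $t_{l_0}\in[t^\star-\delta,t^\star]$. At this index,

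$$0<\delta_{l_0}\le q_{l_0}m_0\le\bar\delta:=\delta+\varphi(t^\star-\delta)-\varphi(t^\star),$$

and $\bar\delta\to0$ as $\delta\to0$.

For $l>l_0$, we have $h'\ge1/m_0$ on $[t_l,t_{l-1}]$, so $q_lm_0\ge\delta_{l-1}$. The steps therefore remain equal to $\delta_{l_0}$, except possibly the last. In particular, $S$ is finite.

**The iterates.** We show by induction on $l$ that, in probability,

$$\|x_{p'}-x_p\|^2\to t_p-t_{p'}\qquad(p\le p'\le l). \tag{10}$$

The case $l=0$ is trivial. Let $\bar\Phi_p$ be the average feature vector of batch $p$. Set $\bar\Phi_{-1}=0$, $\bar\Phi_S=\Phi(x_S)$ and $\bar z_S=z(x_S)$.

The perturbations are part of the seed, so they are independent of the innovation matrix $G$. Each $x_p$ is a sum of at most $S$ terms $(H+\mu_iI)^{-1}Gc$ with $\|c\|\le2$. Apply Lemma 4 to the perturbations and innovations together. It shows that the perturbations are asymptotically orthonormal and orthogonal to every $x_p$, uniformly over the draws.

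Assume (10) up to $l$. Distinct rollouts from batches $p\le p'\le l$ then have squared distance

$$(t_p-t_{p'})+t_p+t_{p'}+o(1)=2t_p+o(1).$$

Since $n\to\infty$, it follows that $\langle\bar\Phi_p,\bar\Phi_{p'}\rangle\to1-h(t_p)$. The differences $\bar\Phi_p-\bar\Phi_{p-1}$, for $p\le l$, are thus asymptotically orthogonal, with squared norms $q_p$. By Lemmas 1 and 4, the corresponding steps $x_{p+1}-x_p$ are asymptotically orthogonal, with squared norms $q_pm(\mu_p)=\delta_p$. This proves (10) for $l+1$. The conclusion about the feature differences also holds for $l=S$, where $t_S=0$.

**The regret.** By the update rule,

$$z(x_S)-Hx_S=(\bar z_S-\bar z_{S-1})+\sum_{l<S}\mu_l(H+\mu_lI)^{-1}(\bar z_l-\bar z_{l-1}).$$

Lemma 4 therefore gives

$$2V(x_S,z(x_S))\le q_S/\alpha+\sum_{l<S}q_l\,\rho(\mu_l)+o(1).$$

The terms with $l<l_0$ vanish. For $l_0<l<S-1$, we have $q_lm(\mu_l)=\delta_l=t_{l-1}-t_l$, so

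$$q_l\rho(\mu_l)=\int_{t_l}^{t_{l-1}}\big(h'(t)\,\omega(\mu_l)-\mu_l\big)\,dt\le\int_{t_l}^{t_{l-1}}\!\!\int_0^\infty\big(h'(t)m(\mu)-1\big)_+d\mu\,dt .$$

These terms sum to at most $2R^\star$. The three remaining terms total at most

$$\frac{q_{l_0}+q_{S-1}+q_S}{\alpha}\le\frac{\bar\delta/m_0+h(2\bar\delta)}{\alpha},$$

which is below $\varepsilon$ for small $\delta$.

Finally, there are $nS=o(N)$ exploratory rounds. With probability tending to one, their policies and data have uniformly bounded norm. They contribute $o(1)$ to $R_D/N$. ∎

## 9 Discussion and Future Work

On Gaussian systems with $o(M)$ rollouts, the limit of on-policy learning is set by the rate at which a learner must commit to its final policy. For isotropic systems with quadratic losses, this limit depends on the whole correlation profile and the whole spectrum of the loss. A single stability ratio does not determine it. Once the limit is positive, stabilizing with a single ridge weight does not attain it.

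The results have several restrictions. They are average-case statements with a known kernel and noiseless rollouts. The learner in Theorem 1 need not be computationally efficient. AIR is efficient, but we have analyzed it only asymptotically and have not tested it on robots.

Two extensions seem most useful. The first is to trajectories that pass repeatedly through an unknown Gaussian transition. Their data are no longer Gaussian in the policy, and Theorem 1 does not apply as stated. The second is to budgets proportional to $M$, where the learner begins to identify the system and the plateau can end.
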